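# Computational Limits of Statistical Data Integration with PO2PLS

Claude

*Autonomous unpublished manuscript*

## Abstract

Omics studies routinely measure several sets of variables on the same subjects, and latent variable models are used to separate shared from data-specific variation. Probabilistic two-way orthogonal partial least squares (PO2PLS) estimates both parts simultaneously by maximum likelihood, but its EM algorithm carries no guarantee of reaching the global maximum. We show that, when the number of components is allowed to grow, this maximum cannot be efficiently approximated unless P = NP. For $N$ observations on $p+q$ variables, it is NP-hard to decide whether the likelihood ratio statistic for the global hypothesis of no relationship is exactly zero or at least $\delta N(p+q)$, where $\delta>0$ is an absolute constant. It is also NP-hard to recover any fixed fraction of the estimated joint loading space. Both results hold for two datasets whose covariance matrix has bounded condition number. For Gaussian samples, we obtain a testing problem that the likelihood solves with $O(p+q)$ observations and that no efficient method solves with polynomially many, unless NP $\subseteq$ BPP. We also show that two-block JIVE has no polynomial-time approximation scheme unless P = NP. With a fixed number of components, the PO2PLS likelihood can be maximized in polynomial time.

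## 1 Introduction

An integrative analysis of two omics datasets $x$ and $y$ usually asks whether they are related and which variables carry the relationship. Both questions are complicated by strong variation that belongs to only one dataset. The PO2PLS model of el Bouhaddani et al. (2021) therefore contains joint and data-specific latent variables. Its parameters are estimated together by maximum likelihood, and the estimate is used for a global test and for ranking features.

Simultaneous estimation is the main difference between PO2PLS and sequential algorithms such as O2PLS (Trygg and Wold 2003). There is reason to hope that it can be done exactly. The likelihood of probabilistic PCA is maximized by an eigendecomposition (Tipping and Bishop 1999), and so is that of probabilistic CCA (Bach and Jordan 2005). For PO2PLS, for its special case PPLS (el Bouhaddani et al. 2018) and for the least squares method JIVE (Lock et al. 2013), local iterations are used instead. We ask whether any efficient method can find the global optimum, or at least reproduce the conclusions drawn from it.

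Several positive results are available. Hu and Wang (2026) optimize the PPLS likelihood on Stiefel manifolds and prove that a submodel has a benign landscape. Li (2025) and Du et al. (2026) give efficient procedures with sharp thresholds for one pair of correlated components. Song et al. (2026) estimate the shared subspace of a two-view JIVE model at the minimax rate. These results assume a particular submodel or a correctly specified signal structure.

Negative results concern other objective functions. Multiset CCA is NP-hard when the number of datasets grows (Rupnik et al. 2013). General quadratic optimization on Grassmann and Stiefel manifolds is NP-hard (Lai et al. 2024, 2025), as is the unbalanced Procrustes problem (Shu 2026). These are the closest earlier results known to us. They do not settle the present question: the PO2PLS likelihood depends on only three covariance blocks, and hardness at a high numerical precision need not survive sampling error.

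We make three contributions. We show that the likelihood ratio statistic of the global test cannot be approximated within any factor. We show that the joint loadings cannot be approximated even weakly. We then transfer the hardness to random samples and to JIVE. Section 2 gives the model and the main theorems, Section 3 the applications, and Section 4 a discussion. All proofs are in the appendices.

## 2 PO2PLS: model and complexity

### 2.1 The model

For row vectors $x$ and $y$ of sizes $p$ and $q$, the model is

$$x=tW^{\mathsf T}+t_\perp W_\perp^{\mathsf T}+e,\qquad y=uC^{\mathsf T}+u_\perp C_\perp^{\mathsf T}+f,\qquad u=tB+h. \tag{1}$$

The joint loadings $W$ and $C$ have $r$ orthonormal columns each. The specific loadings $W_\perp$ and $C_\perp$ have $r_x$ and $r_y$ orthonormal columns, with $r+r_x<p$ and $r+r_y<q$. The matrix $B$ is diagonal. The vectors $t,t_\perp,u_\perp,h,e,f$ are independent and centered normal. The first four have diagonal covariance matrices $\Sigma_t,\Sigma_{t_\perp},\Sigma_{u_\perp},\Sigma_h\succeq0$, and the last two have covariances $\sigma_e^2I$ and $\sigma_f^2I$ with $\sigma_e,\sigma_f>0$. PPLS is the case $r_x=r_y=0$.

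We omit the identifiability conditions of el Bouhaddani et al. (2021). They select a dense subset of the covariance matrices in (1), so they do not change the supremum of the likelihood.

Let $S$ be the second moment matrix of $N$ observations of $(x,y)$. Up to a constant, the log-likelihood of a covariance matrix $\Sigma$ is $N/2$ times

$$\ell_S(\Sigma)=-\log\det\Sigma-\operatorname{tr}(\Sigma^{-1}S).$$

For $S\succ0$ a maximizer exists, because $\ell_S$ has compact superlevel sets and the model is closed in the positive definite cone.

The input of our computational problems is a rational matrix $S$ together with $(r,r_x,r_y)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. All projections are orthogonal.

### 2.2 Statistical inference: hardness of the global test

The global null hypothesis is $H_0:B=0$. Let $\ell_0$ be the maximum of $\ell_S$ under $H_0$. It is obtained from two separate probabilistic PCA fits. The likelihood ratio statistic is $N\Lambda(S)$, where

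$$\Lambda(S)=\max_{\Sigma\text{ in model (1)}}\ell_S(\Sigma)-\ell_0 .$$

**Theorem 2.1.** *There are absolute constants $\delta>0$ and $c_0$ such that, for inputs with $I\preceq S\preceq c_0I$, it is NP-hard to distinguish the following cases:*

1. *$\Lambda(S)=0$, and every maximum likelihood estimate makes $x$ and $y$ independent;*
2. *$\Lambda(S)\ge\delta(p+q)$.*

*The same holds for PPLS. Under the exponential time hypothesis, the cases cannot be distinguished in time $\exp\{(p+q)^{1-a}\}$ for any $a>0$.*

Unless P = NP, the statistic therefore has no polynomial-time approximation within any finite factor. Moreover, every polynomial-time fitting procedure misses the maximal log-likelihood by a constant multiple of $N(p+q)$ on some inputs. This includes EM with polynomially many iterations and restarts. A Wald statistic evaluated at the global maximizer is also affected, since deciding whether the fitted relationship vanishes is already hard.

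**Where the hardness comes from.** With strong components and weak correlations, the likelihood is close to the sum of two PCA criteria and the PLS criterion. When the joint space of $y$ changes, the latent space of $x$ adjusts to it. This adjustment makes the joint components interact, and the covariance matrix can be chosen to prescribe the interaction. We choose it so that a collection of joint components improves on the separate PCA fits only if a given Boolean formula is satisfiable.

### 2.3 Maximum likelihood estimation of the joint loadings

For feature selection, a rough estimate of the loadings might be enough. Call a subspace of $\mathbb R^q$ with projection $\widehat Q$ an *$\omega$-approximation* of $C$ if

$$\operatorname{rank}\widehat Q\le r/\omega\qquad\text{and}\qquad\|\widehat QC\|^2\ge\omega r .$$

For example, a list of $100r$ variables that carries one percent of the squared loadings gives a $0.01$-approximation. Algorithms are understood to return a rational basis of the subspace.

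**Theorem 2.2.** *Assume P $\ne$ NP.*

*(a) For every $\omega\in(0,1)$ there are $\delta_\omega>0$ and $c_\omega$ such that no polynomial-time algorithm can, for all inputs with $I\preceq S\preceq c_\omega I$, return an $\omega$-approximation of the loadings $C$ of some parameter whose value of $\ell_S$ is within $\delta_\omega(p+q)$ of the maximum.*

*(b) There is an absolute $a>0$ such that no polynomial-time algorithm can, for all inputs with $S\succ0$, return a $(p+q)^{-a}$-approximation of the loadings $C$ of some maximum likelihood estimate.*

### 2.4 A fixed number of components

Growth in the number of components is necessary for these results. The next statement follows from an algorithm of Grigoriev and Pasechnik (2005). It allows singular $S$, and hence $p,q>N$.

**Proposition 2.3.** *Fix $r,r_x,r_y$. Given rational $S\succeq0$, $S\neq0$, and rational $a>0$, one can decide in polynomial time whether some parameter has $\ell_S(\Sigma)>-\log a-(p+q)$. If so, such a parameter can be computed, with algebraic entries.*

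Table 1 summarizes the results.

**Table 1: Complexity of fitting several latent variable models.**

| Method | Number of components | Global optimum |
|---|---|---|
| Probabilistic PCA and CCA | arbitrary | eigendecomposition |
| PPLS, PO2PLS | fixed | polynomial time |
| PPLS, PO2PLS | arbitrary | likelihood ratio NP-hard within every factor |
| JIVE, two datasets | arbitrary | NP-hard within $1+\delta'$; factor 2 attainable |

## 3 Applications

### 3.1 Random samples from a population

The gap in Theorem 2.1 is large enough to survive sampling. Let $S$ now be a population covariance with $I\preceq S\preceq c_0I$. Let $\widehat S$ be the second moment matrix of $N$ independent draws from $\mathcal N(0,S)$. The equality $\Lambda(S)=0$ says that a Kullback–Leibler projection of the population onto the fitted model satisfies $H_0$. Consider testing

$$\Lambda(S)=0\qquad\text{against}\qquad\Lambda(S)\ge\delta(p+q). \tag{2}$$

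**Corollary 3.1.** *There is an absolute $c_1$ such that, for $N\ge c_1(p+q)$, rejecting when $\Lambda(\widehat S)>\delta(p+q)/2$ has both error probabilities at most $2e^{-(p+q)}$. Unless NP $\subseteq$ BPP, no test using polynomially many observations and polynomial time has both error probabilities at most $1/3$ throughout (2). This remains true if the population is known to follow model (1) with more components than are fitted.*

### 3.2 Least squares JIVE

For data matrices $X$ and $Y$ with $N\ge r+r_x+r_y$ rows, JIVE minimizes

$$\|X-J_x-I_x\|^2+\|Y-J_y-I_y\|^2 \tag{3}$$

subject to $\operatorname{rank}[J_x\ J_y]\le r$, $\operatorname{rank}I_x\le r_x$ and $\operatorname{rank}I_y\le r_y$. Requiring the joint and individual scores to be orthogonal does not change the minimum.

**Theorem 3.2.** *There is an absolute $\delta'>0$ such that approximating the minimum of (3) within a factor $1+\delta'$ is NP-hard. Three singular value decompositions give a solution within a factor 2.*

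## 4 Discussion

PCA and CCA can each be fitted exactly, but a likelihood that must account for variation both within and between two datasets is computationally much harder. The difficulty affects the test statistic and the selected features, which are the quantities reported in an analysis. It occurs for well-conditioned Gaussian data. Theorem 2.1 also implies that, unless NP = coNP, there is no general, efficiently checkable certificate that an EM solution is the global maximum.

The results are worst-case statements, and their constants are small. In the hard instances, the population has more components than are fitted, and the scree plots have no clear gap at the chosen ranks. We do not claim that EM fails for a correctly specified model with a few well-separated components. In both cases of (2), our hard instances have dependent $x$ and $y$, so the results do not limit general tests of independence. They concern whether the best PO2PLS description of a given size includes a relationship.

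Open questions include the best approximation factor for JIVE, the complexity of the likelihood restricted to $u=t$, and the weakest spectral separation that makes global fitting efficient.

## APPENDIX A: A reduction for PO2PLS

The input of the reduction consists of 3-CNF formulas $\varphi_1,\dots,\varphi_K$ and a number $\eta\le1/4$ whose reciprocal is a positive integer. The letter $c$ denotes absolute constants. The notation $O(\cdot)$ hides factors bounded by a fixed polynomial in $K/\eta$, **independent of the formulas and of all dimensions**. Matrix remainders are measured in operator norm. A parameter taken "small enough" is chosen rational and inverse polynomial in $K/\eta$. We write $[X,Y]=XY-YX$, and $\operatorname{top}_k(X)$ for the sum of the $k$ largest eigenvalues of $X$.

Each formula $\varphi_i$ will have its own set of $y$-coordinates, with coordinate projection $E_i$. Let $E_+$ and $E_-$ be the sums of the $E_i$ over the satisfiable and unsatisfiable formulas, respectively. Put

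$$E=E_++E_-,\qquad\Theta_j=E_+-E_-+j\eta E .$$

These matrices are extended by zero whenever coordinates are added.

**Theorem A.1.** *In time polynomial in the input length and $1/\eta$, one can compute integers $r_0\le k$, a number $\kappa>0$ and, for any $r\in\{r_0,\dots,k\}$, a rational matrix $S$ such that*

$$S\succeq I,\qquad\|S\|_{\rm op}=O(1),\qquad1/\kappa=O(1),\qquad p+q=O(r_0).$$

*For the model with $(r,k-r,0)$ components:*

*(a) every parameter satisfies $\ell_S(\Sigma)-\ell_0\le\kappa\operatorname{tr}(C^{\mathsf T}\Theta_3C)$;*

*(b) if some $\varphi_i$ is satisfiable, then $\Lambda(S)\ge\kappa(1-2\eta)r_0$.*

We use three published results.

**(F1) Gap satisfiability** (Arora et al. 1998; Papadimitriou and Yannakakis 1991). For some rational $\gamma\in(0,1/2)$, there is a polynomial-time map from 3-CNF formulas to formulas with three literals per clause and a bounded number of occurrences per variable. It preserves satisfiability, and it maps an unsatisfiable formula to one in which at most a fraction $1-2\gamma$ of the clauses can hold simultaneously. The output size can be taken linear in the input size, up to polylogarithmic factors (Dinur 2007).

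**(F2) Expanders** (see Dinur 2007, Lemma 2.1). For every $m$, one can construct in polynomial time a multigraph on $m$ vertices, of bounded degree, in which at least $\min(|T|,m-|T|)$ edges leave every vertex set $T$. The constant one is obtained by repeating edges.

**(F3) Property (T) of $SL_3(\mathbb Z)$** (Kazhdan 1967; Bekka et al. 2008). For every finite-dimensional orthogonal representation $\pi$ of this group and every vector $X$,

$$\|X-\bar X\|^2\le c\sum_{i\ne j}\|\pi(e_{ij})X-X\|^2 .$$

Here $e_{ij}$ are the six elementary generators, and $\bar X$ is the projection of $X$ onto the invariant vectors.

### A.1 A Boolean function

Apply (F1) to each formula, and let $m$ be the largest resulting number of clauses. Replace each formula by as many disjoint copies as fit in $m$ clauses, and fill up with clauses on fresh variables. The copies occupy at least half of the clauses. Thus at most $(1-\gamma)m$ clauses of an unsatisfiable formula can hold simultaneously.

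Introduce a variable $\xi_i$ for each of the $v=3mK$ literal occurrences. Let $\mathcal V_-$ index the occurrences in unsatisfiable formulas.

**Lemma A.2.** *One can compute $H(\xi)=\xi^{\mathsf T}J\xi+g^{\mathsf T}\xi$, with bounded integer coefficients, where $J$ is symmetric with zero diagonal and a bounded number of nonzero entries per row, such that*

$$H(\xi)\ge\gamma\sum_{i\in\mathcal V_-}\xi_i\qquad\text{for all }\xi\in[0,1]^v. \tag{4}$$

*If some formula is satisfiable, then $H(\xi)=0$ for a Boolean vector with exactly $m$ ones.*

*Proof.* Consider one formula and a Boolean vector $\xi$ on its occurrences. As in Karp (1972), two occurrences conflict if they lie in the same clause or are complementary literals. Let $z_j$ count the selected occurrences in clause $j$, and place the graph of (F2) on the clauses. Define

$$H(\xi)=\sum_{\text{conflicts }\{i,i'\}}\xi_i\xi_{i'}+\sum_{\text{edges }\{j,j'\}}(z_j-z_{j'})^2\ \ge0 .$$

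Selecting one true literal per clause under a satisfying assignment gives $H=0$.

Suppose the formula is unsatisfiable. Let $T=\{j:z_j\ge1\}$ and $|\xi|=\sum_i\xi_i$. Deleting one endpoint of each selected conflict leaves a conflict-free set, whose size is at most $\min\{|T|,(1-\gamma)m\}$. Hence

$$H(\xi)\ge|\xi|-\min\{|T|,(1-\gamma)m\}+\min\{|T|,m-|T|\}.$$

For $|T|\le m/2$ this is at least $|\xi|$. Otherwise it is at least $|\xi|-|T|+\gamma m\ge\gamma|\xi|$.

Sum over the formulas and replace each $\xi_i^2$ by $\xi_i$. The result is multilinear, so (4) extends from Boolean vectors to $[0,1]^v$ by taking expectations over independent Bernoulli variables. ∎

### A.2 From Boolean vectors to subspaces

We next force a subspace to behave like a Boolean vector, using only a bounded number of matrices. The use of a group representation for this purpose follows the construction of quantum expanders (Harrow 2008).

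Let $d$ be the smallest number of the form $\rho^2+\rho+1$, with $\rho$ prime, such that $d\ge8\log v$. By Bertrand's postulate, $d\le c\log v$. Set

$$n=vd,\qquad r_0=m(d-1).$$

On $\mathbb R^n=\mathbb R^v\otimes\mathbb R^d$, let $E_i$ project onto the coordinates belonging to $\varphi_i$.

**Lemma A.3.** *One can compute rational symmetric matrices $G_a,G_a',L$ of operator norm $O(1)$ such that*

$$\Psi(\Pi)=\sum_{a=1}^{11}\operatorname{tr}(\Pi G_a\Pi G_a')+\operatorname{tr}(\Pi L)$$

*satisfies $\Psi(\Pi)\le\operatorname{tr}(\Pi\Theta_1)$ for every projection $\Pi$ on $\mathbb R^n$. If some formula is satisfiable, then $\Psi(\Pi)=r_0$ for a projection of rank $r_0$.*

*Proof.* Let $D_j$ change the sign of coordinate $j$ in $\mathbb Z^3$. The nine matrices $D_j$ and $e_{ij}D_j$ are involutions, and each $e_{ij}$ is a product of two of them. They permute the $d$ points of the projective plane over $\mathbb F_\rho$. Call the resulting symmetric permutation matrices $u_1,\dots,u_9$, and put $U_a=I_v\otimes u_a$.

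Choose $s_1,\dots,s_v\in\{\pm1\}^d$ with pairwise Hamming distance at least $d/4$. Greedy selection succeeds, because each word excludes at most a fraction $e^{-d/8}$ of all words. It takes time $2^{cd}$, which is polynomial in $v$. Put

$$F=I_d-\mathbf 1\mathbf 1^{\mathsf T}/d,\qquad U_{10}=\bigoplus_{i=1}^vF\operatorname{diag}(s_i)F,$$

$$\mathcal E(\Pi)=\sum_{a=1}^{10}\|[\Pi,U_a]\|^2+\operatorname{tr}\{\Pi(I_v\otimes(I_d-F))\}.$$

We first show that a small value of $\mathcal E=\mathcal E(\Pi)$ makes $\Pi$ nearly Boolean. The group $SL_3(\mathbb Z)$ acts doubly transitively on the projective plane. The average of $\Pi$ under conjugation by its finite image therefore has the form

$$\bar\Pi=\alpha\otimes F+\beta\otimes(I_d-F),\qquad0\preceq\alpha,\beta\preceq I_v .$$

The last term of $\mathcal E$ equals $\operatorname{tr}\beta$, which is at least $\|\beta\|^2$. Together with (F3), this gives $\|\Pi-\alpha\otimes F\|^2\le c\mathcal E$. Consequently, $\|[\alpha\otimes F,U_{10}]\|^2\le c\mathcal E$.

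Block $(i,j)$ of this commutator is $\alpha_{ij}F\operatorname{diag}(s_j-s_i)F$. For $i\ne j$,

$$\|F\operatorname{diag}(s_j-s_i)F\|^2\ge(1-2/d)\|s_j-s_i\|^2\ge d-2 .$$

It follows that $(d-1)\sum_{i\ne j}\alpha_{ij}^2\le c\mathcal E$. With $\xi_i=\alpha_{ii}\in[0,1]$, we obtain

$$\|\Pi-\operatorname{diag}(\xi)\otimes F\|^2\le c\mathcal E. \tag{5}$$

Let $J^\circ$ be the zero-one matrix marking the nonzero entries of $J$. Both matrices have operator norm at most $c$. For an integer $\mu>1$, define

$$\mathcal H(\Pi)=\mu\mathcal E(\Pi)+\operatorname{tr}\{\Pi(J^\circ\otimes I)\Pi(J\otimes I)\}+\operatorname{tr}\{\Pi(\operatorname{diag}(g)\otimes F)\}.$$

At $\operatorname{diag}(\xi)\otimes F$, the last two terms sum to $(d-1)H(\xi)$. The linear term has the same value at $\Pi$. Both matrices have squared Frobenius norm at most $\operatorname{tr}\Pi$, so by (5) the quadratic term differs by at most $c(\mathcal E\operatorname{tr}\Pi)^{1/2}$. Also,

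$$(d-1)\sum_{i\in\mathcal V_-}\xi_i\ge\operatorname{tr}(\Pi E_-)-\operatorname{tr}\beta .$$

Using (4), and taking $\mu$ to be a sufficiently large multiple of $1/\eta$, we get

$$\mathcal H(\Pi)\ge\gamma\operatorname{tr}(\Pi E_-)+(\mu-1)\mathcal E-c(\mathcal E\operatorname{tr}\Pi)^{1/2}\ge\gamma\operatorname{tr}(\Pi E_-)-\tfrac12\gamma\eta\operatorname{tr}\Pi .$$

Thus $\Psi(\Pi)=\operatorname{tr}\Pi-2\mathcal H(\Pi)/\gamma$ satisfies the upper bound. It has the required form, since $\|[\Pi,U]\|^2=2\operatorname{tr}(\Pi U^2)-2\operatorname{tr}(\Pi U\Pi U)$ for symmetric $U$.

Finally, let $\xi$ be the Boolean vector in Lemma A.2. Then $\Pi=\operatorname{diag}(\xi)\otimes F$ has rank $r_0$ and $\mathcal E(\Pi)=\mathcal H(\Pi)=0$. ∎

### A.3 Two PCA criteria and one PLS criterion

Let $A_x,A_y$ be symmetric matrices of orders $n_x,n_y$, and let $M$ be an $n_x\times n_y$ matrix. For projections $P,Q$ of ranks $k,r$, define

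$$\Phi(P,Q)=\|PMQ\|^2-\{\operatorname{top}_k(A_x)-\operatorname{tr}(PA_x)\}-\{\operatorname{top}_r(A_y)-\operatorname{tr}(QA_y)\}.$$

We now recover $\Psi$ by maximizing over $P$. Producing an interaction through second-order perturbation is an idea from Hamiltonian complexity (Kempe et al. 2006).

**Lemma A.4.** *Let $k=11n$, $r_0\le r\le k$, $n_x=22n$ and $n_y=n+r$. For small enough $\tau>0$, a rational square, one can compute rational $A_x,A_y,M$ of operator norm $O(1)$, with $M=ME$, such that*

$$\Phi(P,Q)\le\tau^2\operatorname{tr}(Q\Theta_2)\qquad\text{for all }P,Q.$$

*If some formula is satisfiable, then $\max\Phi\ge\tau^2(1-\eta)r_0$.*

*Proof.* The Cauchy matrix $\mathcal C=(1/(a+b))_{a,b=1}^{11}$ is invertible. Choose an integer $\zeta=O(1)$ so that all the matrices

$$K_a=\zeta I+G_a,\qquad K_{-b}=\zeta I+\sum_{j=1}^{11}(\mathcal C^{-1})_{bj}G_j'\qquad(1\le a,b\le11)$$

dominate $I$. Then $\sum_b\mathcal C_{ab}K_{-b}$ equals $G_a'$ plus a multiple of $I$. Since $\Pi^2=\Pi$, the identity terms contribute only linear functions of $\Pi$. Hence

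$$\sum_{a,b=1}^{11}\frac{\operatorname{tr}(\Pi K_a\Pi K_{-b})}{a+b}=\Psi(\Pi)+\operatorname{tr}(\Pi L_0) \tag{6}$$

for a computable symmetric matrix $L_0$ of operator norm $O(1)$.

For $a=\pm1,\dots,\pm11$, round the square root of $K_a$ to a rational matrix $M_a$ with $\|M_a^{\mathsf T}M_a-K_a\|_{\rm op}\le\tau$. Stack these blocks into a $22n\times n$ matrix $M_0$. Define

$$T=\tau\sum_{a=1}^{11}M_a^{\mathsf T}M_a+\tau^2L_0,$$

$$A_x=\bigoplus_{a=\pm1,\dots,\pm11}aI_n,\qquad A_y=(-T)\oplus0_r,\qquad M=\sqrt\tau\,[M_0\ \ 0].$$

For small $\tau$ we have $T\succ0$, so $\operatorname{top}_r(A_y)=0$. If $X$ is the leading $n\times n$ block of $Q$, Ky Fan's principle gives

$$\max_P\Phi(P,Q)=\psi(X):=\operatorname{top}_k(A_x+\tau M_0XM_0^{\mathsf T})-\operatorname{top}_k(A_x)-\operatorname{tr}(XT).$$

Let $Y$ be symmetric with $\|Y\|_{\rm op}\le1/2$. The circle with diameter $[0,12]$ encloses exactly the $k$ largest eigenvalues of $A_x+Y$, and $\|(z-A_x)^{-1}\|_{\rm op}\le1$ on this circle. Expand

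$$\operatorname{top}_k(A_x+Y)=\frac1{2\pi i}\oint z\operatorname{tr}(z-A_x-Y)^{-1}\,dz$$

in powers of $Y$. The term of order $j$ is bounded by $c\|Y\|_*\|Y\|_{\rm op}^{j-1}$, where $\|\cdot\|_*$ is the trace norm. Evaluating the terms up to order two by residues gives

$$\operatorname{top}_k(A_x+Y)=\operatorname{top}_k(A_x)+\sum_{a=1}^{11}\operatorname{tr}Y_{aa}+\sum_{a,b=1}^{11}\frac{\|Y_{a,-b}\|^2}{a+b}+O(\|Y\|_*\|Y\|_{\rm op}^2).$$

Take $Y=\tau M_0\Pi M_0^{\mathsf T}$. By (6) and the definition of $T$,

$$\psi(\Pi)=\tau^2\Psi(\Pi)+O(\tau^3\operatorname{tr}\Pi) \tag{7}$$

for every projection $\Pi$. For small $\tau$, the remainder is at most $\eta\tau^2\operatorname{tr}\Pi$ in absolute value. Thus $\psi(\Pi)\le\tau^2\operatorname{tr}(\Pi\Theta_2)$.

The function $\psi$ is convex, and every $0\preceq X\preceq I$ is a convex combination of projections. The upper bound therefore holds for $X$ as well. For the lower bound, complete the projection of rank $r_0$ in Lemma A.3 with $r-r_0$ of the last $r$ coordinates, and apply (7). ∎

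### A.4 The likelihood

Fix $\tau$ as in Lemma A.4. Take $\varepsilon$ small enough, $\lambda=\varepsilon^{-2}$ and $p=q=\lceil\varepsilon^{-3}(n_x+n_y)\rceil$. Define

$$S_{xx}=(\lambda I+\varepsilon^2A_x)\oplus I,\qquad S_{yy}=(\lambda I+\varepsilon^2A_y)\oplus I,\qquad S_{xy}=\lambda\varepsilon M\oplus0. \tag{8}$$

Then $I\preceq S\preceq2\lambda I$. We call the first $n_x$ coordinates of $x$ and the first $n_y$ coordinates of $y$ the signal coordinates.

**Lemma A.5.** *There is a positive $\varepsilon'=O(\varepsilon)$ such that the following hold for the model with $(r,k-r,0)$ components.*

*(i) For any parameter, let $Q_s$ be the signal block of $CC^{\mathsf T}$. There are projections $P',Q'$ of ranks $k,r$ on the signal coordinates, with $Q'\succeq Q_s$, such that*

$$\ell_S(\Sigma)-\ell_0\le(1-\varepsilon')\varepsilon^2\Phi(P',Q')+2\varepsilon'\varepsilon^2\|P'MQ'\|^2-\operatorname{tr}(Q'-Q_s).$$

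*(ii) $\Lambda(S)\ge\varepsilon^2\max\Phi-O(\varepsilon^3k)$.*

*Proof.* **Profiling.** Let $Q=CC^{\mathsf T}$, and let $P$ be a projection of rank $k$ whose range contains the columns of $W$ and $W_\perp$. Write $S_P,S_Q,S_R$ for the compressions of $S$ to the ranges of $P$, $Q$ and $R=P\oplus Q$. Set

$$\nu_x(P)=\frac{\operatorname{tr}\{(I-P)S_{xx}\}}{p-k},\qquad\ell_x(P)=-\log\det S_P-(p-k)\log\nu_x(P)-p,$$

and define $\nu_y,\ell_y$ in the same way. Outside the range of $R$, the matrix $\Sigma$ consists of noise only. Hence

$$\ell_S(\Sigma)=\ell_{S_R}(\Sigma_R)-(p-k)\Big\{\log\sigma_e^2+\frac{\nu_x(P)}{\sigma_e^2}\Big\}-(q-r)\Big\{\log\sigma_f^2+\frac{\nu_y(Q)}{\sigma_f^2}\Big\}. \tag{9}$$

Maximizing each term without constraints gives

$$\ell_S(\Sigma)\le\ell_x(P)+\ell_y(Q)+\mathcal I(P,Q),\qquad\mathcal I(P,Q)=\log\frac{\det S_P\det S_Q}{\det S_R}. \tag{10}$$

Equality requires $\Sigma_R=S_R$. If $B=0$, the same bound holds without $\mathcal I$.

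**The marginal terms.** Let $P_0$ be a leading eigenprojection of $S_{xx}$ of rank $k$, with eigenvalues $\lambda_i$. Put $\Delta_x(P)=\operatorname{top}_k(S_{xx})-\operatorname{tr}S_P$. By interlacing, the ordered eigenvalues of $S_P$ satisfy $1\le\lambda_i'\le\lambda_i$. Convexity of $-\log$ on $[1,\lambda_i]$ yields

$$0\le\sum_i\log\frac{\lambda_i}{\lambda_i'}\le\sum_i(\lambda_i-\lambda_i')\frac{\log\lambda_i}{\lambda_i-1}=O(\varepsilon)\Delta_x(P).$$

The choice of $p$ gives $1\le\nu_x(P)\le1+O(\varepsilon)$. Moreover,

$$(p-k)\log\frac{\nu_x(P)}{\nu_x(P_0)}\ge\frac{\Delta_x(P)}{\nu_x(P)}.$$

Therefore

$$\ell_x(P_0)-\ell_x(P)\ge(1-\varepsilon')\Delta_x(P). \tag{11}$$

The same holds for $y$, with $Q_0$ and $\Delta_y$. The separate PCA fits attain $\ell_x(P_0)+\ell_y(Q_0)$, so this value is $\ell_0$.

**The cross term.** Suppose $P$ and $Q$ are supported on the signal coordinates. Then $S_P$ and $S_Q$ both have the form $\lambda(I+O(\varepsilon^4))$. The whitened cross block $Z$ of $S_R$ satisfies $\|Z\|_{\rm op}=O(\varepsilon)$ and $\|Z\|=\varepsilon\|PMQ\|(1+O(\varepsilon^4))$. Since $\mathcal I=-\log\det(I-ZZ^{\mathsf T})$,

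$$\big|\mathcal I(P,Q)-\varepsilon^2\|PMQ\|^2\big|\le\varepsilon'\varepsilon^2\|PMQ\|^2. \tag{12}$$

**Proof of (i).** Project the ranges of $P$ and $Q$ onto the signal coordinates. Extend the images, within those coordinates, to dimensions $k$ and $r$. Let $P',Q'$ be the resulting projections. They dominate the signal blocks $P_s,Q_s$.

Under $\mathcal N(0,S)$, the quantity $\mathcal I(P,Q)$ is twice the mutual information between $xP$ and $yQ$. These vectors are functions of $xP'$ and $yQ'$, respectively, and of independent noise coordinates. Data processing gives $\mathcal I(P,Q)\le\mathcal I(P',Q')$.

The matrix $S_{yy}-I$ vanishes outside the signal coordinates and dominates $2I$ on them. Thus

$$\Delta_y(Q)-\Delta_y(Q')=\operatorname{tr}\{(Q'-Q_s)(S_{yy}-I)\}\ge2\operatorname{tr}(Q'-Q_s).$$

Similarly, $\Delta_x(P)\ge\Delta_x(P')$. Finally,

$$\Delta_x(P')+\Delta_y(Q')=\varepsilon^2\{\|P'MQ'\|^2-\Phi(P',Q')\}.$$

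Combining these facts with (10)–(12) and $\varepsilon'\le1/2$ proves (i).

**Proof of (ii).** Let $P,Q$ maximize $\Phi$. Take a singular value decomposition $PMQ=WDC^{\mathsf T}$, with $C$ a basis of the range of $Q$ and the $r$ columns of $W$ in the range of $P$. Let $W_\perp$ complete $W$ to an orthonormal basis of that range. Set

$$\sigma_e^2=\nu_x(P_0),\qquad\sigma_f^2=\nu_y(Q_0),\qquad\Sigma_t=(\lambda-\sigma_e^2)I_r,\qquad\Sigma_{t_\perp}=(\lambda-\sigma_e^2)I_{k-r},$$

$$B=\frac{\lambda\varepsilon D}{\lambda-\sigma_e^2},\qquad\Sigma_h=(\lambda-\sigma_f^2)I_r-B^2\Sigma_t .$$

All variances are positive for small $\varepsilon$. The resulting $\Sigma_R$ is $S_R$ with its two diagonal blocks replaced by $\lambda I$. Hence $\Sigma_R^{-1/2}S_R\Sigma_R^{-1/2}=I+O(\varepsilon^4)$, and

$$\ell_{S_R}(\Sigma_R)\ge\ell_{S_R}(S_R)-O(\varepsilon^8k).$$

Substitute in (9). Since $\det S_P\le\det S_{P_0}$, $\det S_Q\le\det S_{Q_0}$ and $\sigma_e^2,\sigma_f^2\ge1$,

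$$\ell_S(\Sigma)-\ell_0\ge\mathcal I(P,Q)-\Delta_x(P)-\Delta_y(Q)-O(\varepsilon^8k).$$

Now (12) gives (ii). ∎

*Proof of Theorem A.1.* Use (8) and put $\kappa=\varepsilon^2\tau^2$. Since $k=33Kmd=O(r_0)$, the size and norm bounds hold.

Because $M=ME$, we have $\|P'MQ'\|^2=O(\operatorname{tr}(Q'E))$. For small enough $\varepsilon$, Lemmas A.4 and A.5(i) therefore give

$$\ell_S(\Sigma)-\ell_0\le\kappa\operatorname{tr}(Q'\Theta_3)-\operatorname{tr}(Q'-Q_s)\le\kappa\operatorname{tr}(Q_s\Theta_3).$$

The last step uses $Q'\succeq Q_s$ and $\kappa\Theta_3\preceq I$. This proves (a). Part (b) follows from Lemmas A.4 and A.5(ii), on taking $\varepsilon$ so small that the remainder is at most $\kappa\eta r_0$. ∎

## APPENDIX B: Proofs of the main results

### B.1 Proof of Theorem 2.1

Apply Theorem A.1 with $K=1$ and $\eta=1/4$, so that all implied constants are absolute. A satisfiable formula gives $\Lambda(S)\ge\kappa r_0/2\ge\delta(p+q)$. An unsatisfiable formula gives

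$$\ell_S(\Sigma)-\ell_0\le-\tfrac14\kappa\|EC\|^2$$

for every parameter. Thus $\Lambda(S)=0$, and every maximizer has $EC=0$. Its compression $S_R$ is then block diagonal. Equality must hold in (10), so $\Sigma_R=S_R$ and $\Sigma_{xy}=0$.

Choosing $r=k$ proves the statement for PPLS.

With the size bound in (F1), a formula with $s$ clauses produces $p+q=O(m\log m)\le s(\log s)^{c}$ for large $s$. The exponential time hypothesis and the sparsification lemma (Impagliazzo et al. 2001) exclude running time $2^{o(s)}$. This proves the last claim. ∎

### B.2 Proof of Theorem 2.2

(a) Take $K=\lceil8/\omega^2\rceil$, $\eta=1/\lceil48/\omega\rceil$ and $r=r_0$. Choose $\delta_\omega$ so that $\delta_\omega(p+q)\le\kappa\eta r$ for all instances of the reduction.

Suppose the algorithm exists. Given $K$ formulas, run it on the matrix of Theorem A.1, and discard a formula $\varphi_i$ that minimizes $\operatorname{tr}(\widehat QE_i)$. Then

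$$\|\widehat QE_i\|^2\le\frac r{\omega K}\le\frac{\omega r}8 .$$

We claim that $\varphi_i$ is not the only satisfiable formula. If it were, Theorem A.1 would show that every parameter within $\kappa\eta r$ of the maximum satisfies

$$(1-3\eta)r\le\operatorname{tr}(C^{\mathsf T}\Theta_3C)\le\|E_iC\|^2+3\eta r .$$

Thus $\|(I-E_i)C\|^2\le6\eta r\le\omega r/8$, and

$$\|\widehat QC\|\le\|\widehat QE_i\|+\|(I-E_i)C\|\le\sqrt{\omega r/2}.$$

This contradicts the guarantee of the algorithm.

We can therefore remove one of any $K$ formulas without changing whether the list contains a satisfiable one. We finish with the self-reduction used for P-selective sets (Selman 1979). Start from a list containing one formula. For each variable in turn, replace every listed formula by its two restrictions, and remove formulas until fewer than $K$ remain. After the last variable, evaluate the remaining formulas. This decides satisfiability in polynomial time.

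(b) For a starting formula of length $s\geq2$, repeat the argument with $\omega=1/s$. The reduction is polynomial in $s$, $K$ and $1/\eta$, so all its instances have $p+q\le s^{c}$. For $a=1/c$, a $(p+q)^{-a}$-approximation is an $\omega$-approximation. The procedure again decides satisfiability in polynomial time. ∎

### B.3 Proof of Proposition 2.3

We use Theorem 1.2 of Grigoriev and Pasechnik (2005). Let $\mathcal Q:\mathbb R^n\to\mathbb R^j$ have components of degree at most two, and let $\mathcal P$ be a polynomial of degree $b$, both with integer coefficients. A point in each connected component of $\{\mathcal P\circ\mathcal Q=0\}$ can be computed in $(bn)^{O(j)}$ arithmetic operations. Bit lengths grow by at most a factor of the same order.

The model is closed under positive scaling, and the best rescaling of any $\Sigma$ makes $\operatorname{tr}(\Sigma^{-1}S)=p+q$. The question is thus whether some parameter satisfies this equation and $\det\Sigma<a$.

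Put $V=[W\ W_\perp]\oplus[C\ C_\perp]$. By the determinant lemma and Woodbury's identity, $\det\Sigma$ and $\operatorname{tr}(\Sigma^{-1}S)$ are rational functions of the standard deviations, the diagonal of $B$, and the entries of $V^{\mathsf T}V$ and $V^{\mathsf T}SV$. Their degrees are $O(p+q)$, and their coefficients have polynomial bit length. They depend on a fixed number of quantities, each of degree at most two in the parameters. The orthonormality constraints involve the same quantities.

Impose the strict conditions by $\sigma_e\sigma_fw_1=1$ and $(a-\det\Sigma)w_2^2=1$, with two new variables. Clear the denominators, which are nonzero, and sum the squares of all equations. The cited theorem applies with $j$ fixed. ∎

### B.4 Proof of Corollary 3.1

For fixed $\epsilon\in(0,1)$ and $N\ge c(p+q)/\epsilon^2$, we have $(1-\epsilon)S\preceq\widehat S\preceq(1+\epsilon)S$ with probability at least $1-2e^{-(p+q)}$ (Vershynin 2018, Theorem 4.6.1).

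The function $\ell_S(\Sigma)$ decreases in $S$, and $\ell_{aS}(a\Sigma)=\ell_S(\Sigma)-(p+q)\log a$. Both the full and the null model are closed under scaling. On the above event,

$$|\Lambda(\widehat S)-\Lambda(S)|\le2(p+q)\log\frac1{1-\epsilon}.$$

A sufficiently small absolute $\epsilon$ proves the first claim.

Given a formula, construct $S$ as in B.1. Polynomially many Gaussian observations, read to polynomially many bits, can be simulated in polynomial time with negligible total variation error. An efficient test would therefore put satisfiability in BPP.

It remains to check that (8) has the form (1) with more components. Write $S_{xy}=WDC^{\mathsf T}$ as a compact singular value decomposition, and take $u=t$, $\Sigma_t=D$ and unit noise variances. Since $\|D\|_{\rm op}=O(\lambda\varepsilon)$, the remainders $S_{xx}-I-WDW^{\mathsf T}$ and $S_{yy}-I-CDC^{\mathsf T}$ are positive semidefinite. Their eigendecompositions supply the specific parts. ∎

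### B.5 Proof of Theorem 3.2

**Hardness.** Take the matrices of Lemma A.4 with $K=1$, $\eta=1/4$ and $r=r_0$, and let $N=n_y+n_x$. It is NP-hard to distinguish $\max\Phi\le0$ from $\max\Phi\ge cN$, for an absolute $c>0$.

Set $r_x=n_x-k$ and $r_y=0$. For a small constant $\varepsilon$, define on $\mathbb R^{n_y}\oplus\mathbb R^{n_x}$

$$\Gamma_0=\begin{pmatrix}I+\varepsilon^2F_0&0\\0&0\end{pmatrix},\qquad\Gamma_1=\begin{pmatrix}0&\varepsilon M^{\mathsf T}\\ \varepsilon M&I+\varepsilon^2F_1\end{pmatrix},$$

where $F_0=(A_y+M^{\mathsf T}M)/2$ and $F_1=-A_x/2-MM^{\mathsf T}$. Let $X$ and $Y$ be the positive square roots of $\Gamma_1+2I$ and $\Gamma_0-\Gamma_1+2I$. The minimum of (3) is a computable constant minus the maximum of

$$\mathcal J=\operatorname{tr}(V^{\mathsf T}\Gamma_0V)+\operatorname{tr}(U^{\mathsf T}\Gamma_1U)-r-r_x .$$

Here $[V\ U]$ has orthonormal columns, $r$ of them in $V$ and $r_x$ in $U$. Define

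$$\mathcal G(\tilde P,\tilde Q)=\operatorname{tr}(\tilde QF_0)+\operatorname{tr}(\tilde PF_1)+\operatorname{tr}\{\tilde PM(I-\tilde Q/2)M^{\mathsf T}\}.$$

Direct expansion shows that $\mathcal G(I-P,Q)$ equals $\Phi(P,Q)/2$ plus a computable constant. We claim that

$$\max\mathcal J=\varepsilon^2\max\mathcal G+O(\varepsilon^4N), \tag{13}$$

where the second maximum is over projections of ranks $r_x$ and $r$.

Split $V$ and $U$ into row blocks $V_0,V_1$ and $U_0,U_1$. With $\tilde Q=V_0V_0^{\mathsf T}$ and $\tilde P=U_1U_1^{\mathsf T}$,

$$\mathcal J=-\|V_1\|^2-\|U_0\|^2+2\varepsilon\operatorname{tr}(U_1^{\mathsf T}MU_0)+\varepsilon^2\{\operatorname{tr}(\tilde QF_0)+\operatorname{tr}(\tilde PF_1)\}. \tag{14}$$

Orthogonality gives $\|V_0^{\mathsf T}U_0\|=\|V_1^{\mathsf T}U_1\|\le\|V_1\|$. Use this bound in (14) and complete the square in $U_0$. Since $(I+\tilde Q)^{-1}\preceq I-\tilde Q/2$, we obtain $\mathcal J\le\varepsilon^2\mathcal G(\tilde P,\tilde Q)$.

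Comparison with $V_1=0$, $U_0=0$ shows that a maximizer has $\|V_1\|^2+\|U_0\|^2=O(\varepsilon^2N)$. We can thus raise the eigenvalues of $\tilde P$ and $\tilde Q$, within $[0,1]$, until their traces are $r_x$ and $r$, changing $\mathcal G$ by $O(\varepsilon^2N)$. The new matrices are convex combinations of projections of those ranks. As $\mathcal G$ is affine in each argument, the upper bound in (13) follows.

For the lower bound, let $\tilde P,\tilde Q$ be optimal projections, and put

$$Z=(I-\tilde Q/2)M^{\mathsf T}\tilde P,\qquad\Omega=\begin{pmatrix}0&Z\\-Z^{\mathsf T}&0\end{pmatrix}.$$

Obtain $V$ and $U$ by applying $e^{\varepsilon\Omega}$ to orthonormal bases of the ranges of $\tilde Q\oplus0$ and $0\oplus\tilde P$. The first three terms of (14) sum to

$$\varepsilon^2\operatorname{tr}\{2\tilde PMZ-Z^{\mathsf T}(I+\tilde Q)Z\}+O(\varepsilon^4N).$$

Since $(I+\tilde Q)Z=M^{\mathsf T}\tilde P$, this proves (13).

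For small $\varepsilon$, the minimum of (3) therefore has a gap of order $N$ between the two cases, while it is itself $O(N)$. Rounding $X$ and $Y$ to sufficiently close rational matrices preserves the gap, because the square root of the minimum is 1-Lipschitz in the data.

**The factor 2.** We use the argument for the truncated higher-order SVD (De Lathauwer et al. 2000). Let $X'$ and $Y'$ be best approximations of ranks $r+r_x$ and $r+r_y$. Let $R$ project onto a leading left singular space of $[X\ Y]$ of dimension $r+r_x+r_y$.

Extend the column spaces of $RX'$ and $RY'$, within the range of $R$, to dimensions $r+r_x$ and $r+r_y$. They intersect in dimension at least $r$, so $(RX',RY')$ is feasible. Its loss is at most

$$\|(I-R)[X\ Y]\|^2+\big(\|X-X'\|^2+\|Y-Y'\|^2\big).$$

Each of these two terms is the minimum of a relaxation of (3), which proves the factor 2. ∎

## References

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998), "Proof verification and the hardness of approximation problems," *Journal of the ACM*, 45, 501–555.

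Bach, F. R. and Jordan, M. I. (2005), "A probabilistic interpretation of canonical correlation analysis," Technical Report 688, University of California, Berkeley.

Bekka, B., de la Harpe, P. and Valette, A. (2008), *Kazhdan's Property (T)*, Cambridge University Press.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000), "A multilinear singular value decomposition," *SIAM Journal on Matrix Analysis and Applications*, 21, 1253–1278.

Dinur, I. (2007), "The PCP theorem by gap amplification," *Journal of the ACM*, 54, Article 12.

Du, H., Hu, H. and Lepsveridze, S. (2026), "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364.

el Bouhaddani, S., Uh, H.-W., Hayward, C., Jongbloed, G. and Houwing-Duistermaat, J. (2018), "Probabilistic partial least squares model: Identifiability, estimation and application," *Journal of Multivariate Analysis*, 167, 331–346.

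el Bouhaddani, S., Uh, H.-W., Jongbloed, G. and Houwing-Duistermaat, J. (2021), "Statistical integration of heterogeneous data with PO2PLS," arXiv:2103.13490.

Grigoriev, D. and Pasechnik, D. V. (2005), "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Computational Complexity*, 14, 20–52.

Harrow, A. W. (2008), "Quantum expanders from any classical Cayley graph expander," *Quantum Information and Computation*, 8, 715–721.

Hu, H. and Wang, X. (2026), "Exact Stiefel optimization for probabilistic PLS: Closed-form updates, error bounds, and calibrated uncertainty," arXiv:2605.11607.

Impagliazzo, R., Paturi, R. and Zane, F. (2001), "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, 63, 512–530.

Karp, R. M. (1972), "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 85–103.

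Kazhdan, D. A. (1967), "Connection of the dual space of a group with the structure of its closed subgroups," *Functional Analysis and Its Applications*, 1, 63–65.

Kempe, J., Kitaev, A. and Regev, O. (2006), "The complexity of the local Hamiltonian problem," *SIAM Journal on Computing*, 35, 1070–1097.

Lai, Z., Lim, L.-H. and Tang, T. (2025), "Stiefel optimization is NP-hard," arXiv:2507.02839.

Lai, Z., Lim, L.-H. and Ye, K. (2024), "Grassmannian optimization is NP-hard," arXiv:2406.19377.

Li, Z. (2025), "The algorithmic phase transition in correlated spiked models," arXiv:2511.06040.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013), "Joint and individual variation explained (JIVE) for integrated analysis of multiple data types," *Annals of Applied Statistics*, 7, 523–542.

Papadimitriou, C. H. and Yannakakis, M. (1991), "Optimization, approximation, and complexity classes," *Journal of Computer and System Sciences*, 43, 425–440.

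Rupnik, J., Skraba, P., Shawe-Taylor, J. and Guettes, S. (2013), "A comparison of relaxations of multiset canonical correlation analysis and applications," arXiv:1302.0974.

Selman, A. L. (1979), "P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP," *Mathematical Systems Theory*, 13, 55–65.

Shu, K. (2026), "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913.

Song, X., Yang, Y. and Ma, C. (2026), "Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data," arXiv:2609.05617.

Tipping, M. E. and Bishop, C. M. (1999), "Probabilistic principal component analysis," *Journal of the Royal Statistical Society, Series B*, 61, 611–622.

Trygg, J. and Wold, S. (2003), "O2-PLS, a two-block (X–Y) latent variable regression (LVR) method with an integral OSC filter," *Journal of Chemometrics*, 17, 53–64.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
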